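\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}

\title{Nested Gauss-Seidel Method with Oblique Direction for Derivative-Free Minimization of Strongly Convex Functions with a Few Large Hessian Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization, from exact function values alone, of a $\mu$-strongly convex $C^2$ function on $\R^n$ whose Hessian has at every point at most $k$ eigenvalues above $L$ and none above $\Lambda$. These parameters are known. The eigenvectors are unknown and may change with the point, and no bound on third derivatives is assumed. We construct a randomized nested Gauss-Seidel method with oblique direction (NGSO). If $\Lambda/\mu$ is polynomial in $n$ and $k\le n^{1/3-\beta}$ for a fixed $\beta>0$, it reduces the expected error by a factor $\varepsilon$, up to an arbitrarily small additive term, with $O(n\sqrt{L/\mu}\,\log n\,\log(n/\varepsilon))$ function values. Up to logarithms, this is the classical cost of a problem that has no large eigenvalues. For larger $k$, a term $k^{3/2}n^{1/2+o(1)}$ is added to the factor $n\log n$. We also prove that the result fails in the nonsmooth limit: for a maximum of $k\ge2$ quadratics with identity Hessian and $n\ge Ck\log k$, every randomized method needs $\Omega(nk/\log k)$ values to reach a fixed accuracy.\\

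{\bf Key words:} oblique direction, coordinate descent method, outlying eigenvalues, derivative-free optimization, randomization, oracle complexity.
\end{abstract}

\section{Introduction}
Consider the minimization problem
\begin{equation}\label{e1}
\min_{x\in\R^n} f(x),
\end{equation}
where $f$ is twice continuously differentiable and the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of its Hessian satisfy, for some $0\le k<n$ and all $x\in\R^n$,
\begin{equation}\label{e2}
\lambda_n(\nabla^2f(x))\ge\mu>0,\qquad \lambda_{k+1}(\nabla^2f(x))\le L,\qquad \lambda_1(\nabla^2f(x))\le\Lambda .
\end{equation}
Put $\kappa=L/\mu$ and $K=\Lambda/\mu$. We take $\kappa\le K$ and $K\ge2$, and we are interested in the case $K\gg\kappa$. The model is the least-squares function $f(x)=\frac12\|Ax-b\|^2$ when the columns of $A$ lie close to a $k$-dimensional subspace. Penalty functions and smoothed maxima give nonlinear examples, in which the $k$ stiff directions turn as $x$ moves.

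The coordinate descent (CD) method and its randomized version \cite{LL10,N12} are slow on such problems. For nearly parallel columns, Wang, Li, Bao and Lv \cite{WLBL} proposed the Gauss-Seidel method with oblique direction (GSO), a relative of the two-subspace method of Needell and Ward \cite{NW13}. A GSO step costs about two CD steps, and in the experiments of \cite{WLBL} the number of steps stays bounded as the columns approach each other. So one large eigenvalue of a quadratic function appears to cost almost nothing. We ask whether the same can hold for many large eigenvalues and for functions that are not quadratic. A CD step reads one number about $f$, so we measure cost by the number of scalars read, namely by the number of function values.

The published bounds known to us that apply to the whole class \eqref{e2} do not answer this question. Accelerated random search uses $O(n\sqrt K\log(1/\varepsilon))$ values \cite{NS17}, and cutting-plane methods use about $n^2$ values \cite{P96,LSV18}. Bounds in terms of an effective dimension \cite{YYFL23} remain polynomial in the large eigenvalues. Large eigenvalues can be removed for quadratic functions \cite{AL86,DY24,DLNR25,LR24}, and when the Hessian is bounded by one fixed matrix with few large eigenvalues \cite{RK20}. Doikov, Stich and Jaggi \cite{DSJ24} allow moving eigenvectors, but they compute these eigenvectors and pay for a bound on the third derivative. Bundle methods for piecewise smooth functions \cite{ZS25,LZ26} use whole subgradients. Even for quadratics, about $k$ gradients are necessary up to logarithmic factors \cite{DLNR25}. Hence a method that assembles whole gradients from function values uses about $nk$ values or more.

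Our main result (Theorem \ref{t2} and Corollary \ref{c1}) is that the factor $k$ can be avoided. Suppose that the parameters in \eqref{e2} are known, that $K$ is polynomial in $n$, and that $k\le n^{1/3-\beta}$ for a fixed $\beta>0$. Then
\begin{equation}\label{e3}
O\big(n\sqrt\kappa\,\log n\,\log(n/\varepsilon)\big)
\end{equation}
exact function values reduce the expected error by a factor $\varepsilon$, up to an arbitrarily small additive term. The order $n\sqrt\kappa$ is already necessary for $k=0$ in suitable ranges of the parameters; see \cite{Wu26} for deterministic methods and \cite{Dorn26} for randomized ones. Theorem \ref{t3} shows that \eqref{e3} does not extend to nonsmooth limits of the class \eqref{e2}. Throughout, arithmetic is exact and only function values are counted.

The construction rests on an observation in \cite{WLBL}: after an exact minimization, an ordinary partial derivative is already a derivative along an oblique direction. We minimize over a small random subspace and then read many more partial derivatives than the subspace has dimensions. This replaces the cost per dimension of the small problem by its square root, and a few nested repetitions make that cost polylogarithmic. The main difficulty is that the minimizer over the subspace, and with it the stiff directions, depends on the subspace. Lemma \ref{l1} handles this with a formula of Kac--Rice type \cite{AW09} and an inequality from volume sampling \cite{GS12}. The momentum scheme is adapted from G\"uler \cite{G92} and Nesterov \cite{N12}.

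We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, $e_i$ for the $i$th unit vector, $x^*$ for the solution of \eqref{e1}, and $\delta(x)=f(x)-f(x^*)$. For a symmetric matrix $B$, $S_i(B)$ is the $i$th elementary symmetric polynomial of its eigenvalues. The expectation given the first $t$ iterations is $\E_t$, and $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$.

Section 2 recalls the CD method and the oblique direction. Section 3 gives an accelerated method with exact subspace minimization, then its nested version, and proves their rates. Section 4 contains examples and the lower bound, and Section 5 concludes.

\section{Coordinate Descent Method}
Let $f(x)=\frac12\|Ax-b\|^2$, with $A$ of full column rank and $H=A^TA$. Exact minimization from $x$ along a direction $d$ gives the point
\[
x-\frac{\langle\nabla f(x),d\rangle}{d^THd}\,d .
\]
The CD method takes $d=e_i$. The GSO method of \cite{WLBL} takes $d=e_i-(H_{ij}/H_{jj})e_j$, where $j$ is the previous index. The previous step leaves $\partial_jf(x)=0$, so the slope along $d$ is the single number $\partial_if(x)$.

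The same holds for a block. Let $U\in\R^{n\times s}$ have orthonormal columns, and define
\begin{equation}\label{e4}
u=y+Uw^*,\qquad w^*=\mathop{\rm arg\,min}_{w\in\R^s}\Big\{f(y+Uw)+\frac L2\|w\|^2\Big\}.
\end{equation}
For the quadratic $f$ we have $w^*=-(U^THU+LI)^{-1}U^T\nabla f(y)$, and therefore
\begin{equation}\label{e5}
\partial_if(u)=\langle\nabla f(y),d_i\rangle,\qquad d_i=e_i-U(U^THU+LI)^{-1}U^THe_i .
\end{equation}
With $U=e_j$ and without the term in $L$, $d_i$ is the GSO direction. One block minimization gives \eqref{e5} for all $i$ at once. Moreover, \eqref{e4} and $\partial_if(u)$ make sense for every convex $f$, and they require no Hessian.

From now on $f$ is any function satisfying \eqref{e2}. We use the standard inequalities
\begin{equation}\label{e6}
\frac\mu2\|x-x^*\|^2\le\delta(x)\le\frac\Lambda2\|x-x^*\|^2,\qquad \|\nabla f(x)\|^2\le2\Lambda\,\delta(x).
\end{equation}
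The last one shows that $\sqrt\delta$ is Lipschitz with constant $\sqrt{\Lambda/2}$.

\begin{remark}\label{r1}
The forward difference $(f(x+he_i)-f(x))/h$ differs from $\partial_if(x)$ by at most $\Lambda h/2$. So $p+1$ values give $p$ partial derivatives at one point, to any prescribed accuracy.
\end{remark}

\begin{remark}\label{r2}
Keep $k$ and $K$ fixed. Let $\F_d(\kappa)$ be the class of $C^2$ functions on $\R^d$ that satisfy \eqref{e2} with $L=\kappa\mu$ and $\Lambda=K\mu$, where $\mu$ is given with the function. By eigenvalue interlacing, the Hessian of the function of $w$ in \eqref{e4} has its eigenvalues in $[\mu+L,\Lambda+L]$, and at most $k$ of them exceed $2L$. For $s>k$, this function therefore belongs to $\F_s(2)$, with $\mu+L$ in place of $\mu$. One value of it costs one value of $f$.
\end{remark}

\section{Accelerated Gauss-Seidel Method with Oblique Direction and its Nested Version}
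\subsection{Accelerated Gauss-Seidel Method with Oblique Direction}
We first suppose that \eqref{e4} and partial derivatives are computed exactly. Algorithm \ref{A1} has two independent sizes: the dimension $s$ of the subspace, and the number $p$ of slopes read after each minimization.

\begin{algorithm}[ht]
\caption{Accelerated Gauss-Seidel Method with Oblique Direction (AGSO)}\label{A1}
\begin{algorithmic}[1]
\Require $f\in\F_n(\kappa)$, $\mu$, $x^{(0)}$, integers $s,p,T$
\State Set $v^{(0)}=x^{(0)}$ and $\theta=\sqrt{sp}/(33n\sqrt\kappa)$
\For{$t=0,1,\dots,T-1$}
\State Set $y=(x^{(t)}+\theta v^{(t)})/(1+\theta)$
\State Draw a uniformly random $s$-dimensional subspace, with orthonormal basis $U$
\State Compute $u$ by \eqref{e4}
\State Draw independently a uniformly random set $\mathcal I\subset\{1,\dots,n\}$ of size $p$
\State Set $x^{(t+1)}=u$ and $v^{(t+1)}=(1-\theta)v^{(t)}+\theta u-\dfrac{\theta n}{\mu p}\sum_{i\in\mathcal I}\partial_if(u)\,e_i$
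\EndFor
\State Output $x^{(T)}$
\end{algorithmic}
\end{algorithm}

The optimality condition for \eqref{e4} is $UU^T\nabla f(u)=L(y-u)$. A random subspace captures a fraction of about $\sqrt{s/n}$ of the norm of a fixed vector. The next lemma says that, up to a constant, it captures at least this fraction of $\nabla f(u)$, although $u$ depends on the subspace. The estimate does not involve $\Lambda$.

\begin{lemma}\label{l1}
Let $f$ satisfy \eqref{e2}, let $y\in\R^n$ be fixed, and let $\max\{4,4k\}\le s\le n/16$. Let the range of $U$ be a uniformly random $s$-dimensional subspace, and define $u$ by \eqref{e4}. With probability at least $1-5\cdot2^{-s/2}$,
\begin{equation}\label{e7}
\|\nabla f(u)\|\le33L\sqrt{n/s}\;\|u-y\| .
\end{equation}
\end{lemma}

\begin{proof}
Translate so that $y=0$. If $\nabla f(0)=0$, then $u=0$ and \eqref{e7} holds. Assume $\nabla f(0)\ne0$ and put $F=f+\frac L2\|\cdot\|^2$, so that $\lambda_{k+1}(\nabla^2F)\le2L$ everywhere.

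\emph{Step 1: the law of a perturbed minimizer.} Fix $\sigma>0$ and $1\le a\le n$. Let $G\in\R^{n\times a}$ and $\eta\in\R^a$ have independent standard Gaussian entries. Almost surely $G$ has full column rank. Then $z\mapsto G^T\nabla F(Gz)$ is the gradient of a strongly convex $C^2$ function, and hence a $C^1$ diffeomorphism of $\R^a$. Let $z$ be the solution of
\[
G^T\nabla F(Gz)=\sigma\eta ,
\]
and write $\E^{(a)}$ for the expectation in this experiment. Let $\varphi$ be the density of $N(0,\sigma^2)$, and let $G_i$ be the $i$th column of $G$. By a change of variables, the density of $z$ given $G$ is
\[
D(G,z)=\det\big(G^T\nabla^2F(Gz)\,G\big)\prod_{i=1}^a\varphi\big(\langle G_i,\nabla F(Gz)\rangle\big).
\]
For every orthogonal matrix $O$ we have $D(G,Oz)=D(GO,z)$, and $GO$ has the same law as $G$. Let $\Omega_a$ be the area of the unit sphere in $\R^a$. For any Borel function $\Psi\ge0$, Tonelli's theorem and polar coordinates give
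\begin{equation}\label{e8}
\E^{(a)}\Psi(\|z\|,Gz)=\Omega_a\int_0^\infty r^{a-1}\,\E\big[\Psi(r,rGe_1)\,D(G,re_1)\big]\,dr .
\end{equation}

Write $G=[\xi,W]$, where $\xi$ is the first column. For fixed $r$ and $\xi$, put
\begin{gather*}
g=\nabla F(r\xi),\qquad H=\nabla^2F(r\xi),\qquad \gamma=(\|g\|^2+\sigma^2)^{1/2},\\
\widetilde H=H-\frac{H\xi\xi^TH}{\xi^TH\xi},\qquad \Sigma=(I+gg^T/\sigma^2)^{-1},\qquad B=\Sigma^{1/2}\widetilde H\Sigma^{1/2}.
\end{gather*}
None of these depends on $W$ or on $a$. The Schur complement formula gives
\[
\det(G^THG)=\xi^TH\xi\cdot\det(W^T\widetilde HW).
\]
For each column $w$ of $W$, the $N(0,I)$ density multiplied by $\varphi(\langle w,g\rangle)$ equals $(2\pi\gamma^2)^{-1/2}$ times the $N(0,\Sigma)$ density. If the $a-1$ columns of $W$ are independent with law $N(0,\Sigma)$, then
\[
\E\det(W^T\widetilde HW)=(a-1)!\,S_{a-1}(B).
\]
This follows from the Cauchy--Binet formula in an eigenbasis of $B$, since a square standard Gaussian matrix of order $a-1$ has mean squared determinant $(a-1)!$. Thus \eqref{e8} becomes
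\begin{equation}\label{e9}
\E^{(a)}\Psi(\|z\|,Gz)=c_a\int\Psi(r,r\xi)\Big(\frac r\gamma\Big)^{a-1}S_{a-1}(B)\,d\nu(r,\xi),
\end{equation}
where
\[
c_a=\frac{\Omega_a\,(a-1)!}{(2\pi)^{(a-1)/2}},\qquad d\nu=\varphi(\langle\xi,g\rangle)\,\xi^TH\xi\;dr\;N(0,I)(d\xi).
\]
The measure $\nu$ is the same for all $a$. Since $\Omega_a=2\pi\Omega_{a-2}/(a-2)$, we have $c_a=(a-1)c_{a-2}$ for $a\ge3$.

\emph{Step 2: comparison of two dimensions.} The matrix $B$ is positive semidefinite and has the same eigenvalues as $\widetilde H^{1/2}\Sigma\widetilde H^{1/2}\preceq\widetilde H\preceq H$. So $\lambda_{k+1}(B)\le2L$. For $i>k$, every monomial of $S_i(B)$ contains at least $i-k$ eigenvalues with index larger than $k$. As in \cite{GS12}, it follows that
\[
(i-k)\,S_i(B)\le S_{i-1}(B)\sum_{l>k}\lambda_l(B)\le2nL\,S_{i-1}(B).
\]
Put $j=\lfloor s/4\rfloor$ and $s'=s-2j\ge s/2$. For $i\ge s'$ we have $i-k\ge s/4$. Hence
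\[
S_{s-1}(B)\le(8nL/s)^{2j}S_{s'-1}(B),\qquad c_s\le s^jc_{s'} .
\]
Apply \eqref{e9} first with $a=s$ and $\Psi=(\gamma/r)^{2j}$, and then with $a=s'$ and $\Psi=1$:
\begin{align}
\E^{(s)}\Big(\frac{\|\nabla F(Gz)\|^2+\sigma^2}{\|z\|^2}\Big)^{j}
&=c_s\int\Big(\frac r\gamma\Big)^{s'-1}S_{s-1}(B)\,d\nu\notag\\
&\le\Big(\frac{64n^2L^2}{s}\Big)^{j}c_{s'}\int\Big(\frac r\gamma\Big)^{s'-1}S_{s'-1}(B)\,d\nu
=\Big(\frac{64n^2L^2}{s}\Big)^{j}.\label{e10}
\end{align}

\emph{Step 3: removal of the perturbation.} Take $a=s$ and realize the random subspace as the range of $G$. As $\sigma\to0$ with $G$ and $\eta$ fixed, $z$ tends to the vector $z_0$ with $Gz_0=u$. Almost surely $G^T\nabla F(0)\ne0$, so $z_0\neq0$. By \eqref{e10}, Fatou's lemma and Markov's inequality,
\[
\Prob\big(\|\nabla F(u)\|>16nL\|z_0\|/\sqrt s\big)\le4^{-j}\le4\cdot2^{-s/2}.
\]
The smallest singular value of $G$ is below $\sqrt n-\sqrt s-\alpha$ with probability at most $e^{-\alpha^2/2}$ \cite[Theorem II.13]{DS01}. Take $\alpha=\sqrt n/4$. Then $\|z_0\|\le2\|u\|/\sqrt n$, except with probability at most $e^{-n/32}\le2^{-s/2}$. Outside the two exceptional events,
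\[
\|\nabla f(u)\|\le\|\nabla F(u)\|+L\|u\|\le(32\sqrt{n/s}+1)L\|u\|,
\]
which gives \eqref{e7}.
\end{proof}

\begin{theorem}\label{t1}
Let $f\in\F_n(\kappa)$ and $\ell\ge\log_2(nK)$. Suppose that $4k+12\ell\le s\le n/16$ and $1\le p\le n$. Then the quantity $\Phi_t=\delta(x^{(t)})+\frac\mu2\|v^{(t)}-x^*\|^2$ of the AGSO method satisfies
\[
\E_t\Phi_{t+1}\le\Big(1-\frac{3\theta}4\Big)\Phi_t,\qquad \theta=\frac{\sqrt{sp}}{33n\sqrt\kappa}.
\]
\end{theorem}

\begin{proof}
Since $n\ge192$ and $\kappa\le K$, we have
\begin{equation}\label{e11}
4^{-\ell}\le(nK)^{-2}\le\theta\le1/33 .
\end{equation}
Write $x=x^{(t)}$, $v=v^{(t)}$, $g=\nabla f(u)$ and $w=(1-\theta)v+\theta u$. Over the choice of $\mathcal I$, the vector $\frac np\sum_{i\in\mathcal I}g_ie_i$ has mean $g$ and mean squared norm $\frac np\|g\|^2$. Thus
\[
\E_{\mathcal I}\,\frac\mu2\|v^{(t+1)}-x^*\|^2=\frac\mu2\|w-x^*\|^2-\theta\langle g,u-x^*\rangle-\theta(1-\theta)\langle g,v-u\rangle+\frac{\theta^2n}{2\mu p}\|g\|^2 .
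\]
Convexity and strong convexity give
\begin{gather*}
\|w-x^*\|^2\le(1-\theta)\|v-x^*\|^2+\theta\|u-x^*\|^2,\\
\langle g,u-x^*\rangle\ge\delta(u)+\frac\mu2\|u-x^*\|^2,\qquad \delta(u)\le\delta(x)-\langle g,x-u\rangle .
\end{gather*}
Also $(x-u)+\theta(v-u)=(1+\theta)(y-u)$, and the optimality condition for \eqref{e4} gives $\langle g,y-u\rangle=L\|u-y\|^2$. Combining these relations, we obtain
\begin{equation}\label{e12}
\E_{\mathcal I}\Phi_{t+1}\le(1-\theta)\Phi_t-(1-\theta^2)L\|u-y\|^2+\frac{s}{2\cdot33^2\,nL}\|g\|^2 .
\end{equation}
When \eqref{e7} holds, the last term is at most $\frac L2\|u-y\|^2$. The right side of \eqref{e12} is then at most $(1-\theta)\Phi_t$.

For the remaining event we use a crude bound. The point $y$ is a convex combination of $x$ and $v$, so $\|y-x^*\|^2\le2\Phi_t/\mu$. By \eqref{e4} and \eqref{e6},
\begin{equation}\label{e13}
\delta(u)+\frac L2\|u-y\|^2\le\delta(y)\le K\Phi_t .
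\end{equation}
Hence $\|g\|^2\le2\Lambda K\Phi_t$, and the last term of \eqref{e12} is always at most $K^2\Phi_t/33^2$. By Lemma \ref{l1},
\[
\E_t\Phi_{t+1}\le\big(1-\theta+2^{-s/2}K^2\big)\Phi_t .
\]
Finally $2^{-s/2}K^2\le2^{-4\ell}\le\theta/4$ by \eqref{e11}.
\end{proof}

\begin{remark}\label{r3}
Suppose that \eqref{e4} costs $qs$ function values, that is, $q$ per dimension. A constant reduction of $\Phi_t$ then costs about $(qs+p)\,n\sqrt{\kappa/(sp)}$ values. The usual choice in a block method is $p=s$, which gives $qn\sqrt\kappa$. If $qs\le n$, the choice $p=qs$ gives $\sqrt q\,n\sqrt\kappa$. By Remark \ref{r2}, problem \eqref{e4} is of the same kind as \eqref{e1}, so this gain can be repeated.
\end{remark}

\subsection{Nested Gauss-Seidel Method with Oblique Direction}
Let $n$ be the dimension of \eqref{e1}, and define the integers
\begin{equation}\label{e14}
\begin{gathered}
\ell=\lceil\log_2(nK)\rceil,\qquad P=2600\,\ell,\qquad s_0=4k+12\ell,\\
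q_j=P^2\big\lceil s_0^{2^{-j}}\big\rceil,\qquad s_{j+1}=q_js_j\qquad(j\ge0).
\end{gathered}
\end{equation}
Let $d\le n$. A \emph{solver of cost $Q$} for $\F_d(\kappa)$ is a randomized algorithm with the following property. For every $f$ in the class, every starting point $x^{(0)}$ and every tolerance $\omega>0$, it uses at most $Q$ values of $f$ and returns $\hat x$ with
\begin{equation}\label{e15}
\|\hat x-x^*\|_{L^2}\le2^{-5\ell}\|x^{(0)}-x^*\|+\omega .
\end{equation}
The tolerance only determines the steps of the finite differences, and $Q$ does not depend on it.

\begin{algorithm}[ht]
\caption{Nested Gauss-Seidel Method with Oblique Direction (NGSO)}\label{A2}
\begin{algorithmic}[1]
\Require a level, $f\in\F_d(\kappa)$, $\mu$, $x^{(0)}$, $\omega>0$
\State At level $0$, run the center-of-gravity method in the proof of Lemma \ref{l2}
\State At level $j+1$, set $h=2^{-4\ell}\omega$ and run Algorithm \ref{A1} in dimension $d$ with $s=s_j$, $p=\min\{d,s_{j+1}\}$ and $T=\lceil17\ell/\theta\rceil$, making two changes:
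\Statex \quad (a) replace $u$ by $\tilde u=y+U\tilde w$, where $\tilde w$ is the output of level $j$ for the function of $w$ in \eqref{e4}, viewed in $\F_s(2)$, with starting point $0$ and tolerance $h$
\Statex \quad (b) replace the partial derivatives by forward differences at $\tilde u$ with step $h$
\end{algorithmic}
\end{algorithm}

Level $0$ is the classical method of Levin and Newman \cite{L65,N65}. We include the argument because the gradients are inexact.

\begin{lemma}\label{l2}
For $d\le n$, level $0$ is a solver of cost $28\ell d^2$ for $\F_d(\kappa)$.
\end{lemma}

\begin{proof}
Compute $\tilde g$ with $\|\tilde g-\nabla f(x^{(0)})\|\le\mu\omega/2$, and put $R=\|\tilde g\|/\mu+\omega/2$. Then
\[
\|x^{(0)}-x^*\|\le R\le K\|x^{(0)}-x^*\|+\omega .
\]
Put $\rho=2^{-7\ell}$. Start from the ball of radius $2R$ about $x^{(0)}$, which contains the ball of radius $\rho R$ about $x^*$. At the centroid $c$ of the current set, compute $f(c)$ and a vector $\tilde g$ within $\Lambda\rho^2R/8$ of $\nabla f(c)$. Keep only the points $x$ with $\langle\tilde g,x-c\rangle<0$. Do this $13\ell d$ times, stopping early if $\tilde g=0$, in which case no point is kept. Output the centroid with the least value.

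By Gr\"unbaum's theorem \cite{G60}, a cut through the centroid of a convex body keeps at most a fraction $1-1/e$ of its volume. Since $(1-1/e)^{13\ell d}<(\rho/2)^d$, some point $w$ with $\|w-x^*\|\le\rho R$ is removed at some centroid $c$. There $\langle\tilde g,w-c\rangle\ge0$ and $\|w-c\|\le4R$, so convexity gives
\[
\delta(c)\le\delta(w)+4R\cdot\Lambda\rho^2R/8\le\Lambda\rho^2R^2 .
\]
The output therefore satisfies $\|\hat x-x^*\|\le\sqrt{2K}\rho R\le K\rho R$. This implies \eqref{e15}, because $K\le2^\ell$. By Remark \ref{r1}, the cost is at most $(13\ell d+1)(d+1)\le28\ell d^2$.
\end{proof}

\begin{lemma}\label{l3}
Let $16s_j\le d\le n$, and suppose that level $j$ is a solver of cost $s_{j+1}$ for $\F_{s_j}(2)$. Then level $j+1$ is a solver for $\F_d(\kappa)$ of cost
\begin{equation}\label{e16}
1782\,\ell\sqrt\kappa\,\max\big\{d\sqrt{q_j},\;q_j\sqrt{s_jd}\,\big\}.
\end{equation}
\end{lemma}

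\begin{proof}
Theorem \ref{t1}, \eqref{e11} and \eqref{e13} apply in dimension $d$, and $2^\ell\ge dK\ge192$. Let $\Phi_t$ be formed from the computed iterates. Let $u$, $\bar v$ and $\bar\Phi$ be the result of one exact iteration from $(x^{(t)},v^{(t)})$, with the same $U$ and $\mathcal I$ as the computed iteration. Then $\E\bar\Phi\le(1-3\theta/4)\,\E\Phi_t$.

The gradient is $\Lambda$-Lipschitz, so Remark \ref{r1} gives
\[
\|v^{(t+1)}-\bar v\|\le\theta\|\tilde u-u\|+\frac{\theta d}{\mu p}\Big(\Lambda\|\tilde u-u\|+\frac{\sqrt p\,\Lambda h}2\Big)\le dK\big(\|\tilde u-u\|+h\big).
\]
The square root of $\Phi$ is the Euclidean norm of the pair $\big(\sqrt{\delta(x)},\sqrt{\mu/2}\,\|v-x^*\|\big)$. Hence
\[
\sqrt{\Phi_{t+1}}\le\sqrt{\bar\Phi}+\sqrt{\Lambda/2}\,\|\tilde u-u\|+\sqrt{\mu/2}\,\|v^{(t+1)}-\bar v\|
\le\sqrt{\bar\Phi}+2^\ell\sqrt{2\mu}\,\big(\|\tilde u-u\|+h\big).
\]
Apply \eqref{e15} to the inner call, conditionally on the past and on $U$. Minkowski's inequality gives
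\[
\|\tilde u-u\|_{L^2}\le2^{-5\ell}\|u-y\|_{L^2}+h .
\]
By \eqref{e13} and $L\ge\mu$, we have $\sqrt{2\mu}\,\|u-y\|\le2\sqrt{K\Phi_t}\le2^\ell\sqrt{\Phi_t}$. Use Minkowski's inequality again, together with $2^{-3\ell}\le\theta/8$:
\begin{align*}
\sqrt{\E\Phi_{t+1}}&\le\Big(1-\frac{3\theta}8+2^{-3\ell}\Big)\sqrt{\E\Phi_t}+2^{\ell+1}\sqrt{2\mu}\,h\\
&\le\Big(1-\frac\theta4\Big)\sqrt{\E\Phi_t}+2^{\ell+1}\sqrt{2\mu}\,h .
\end{align*}
We have $\Phi_0\le\Lambda\|x^{(0)}-x^*\|^2$ and $\|x^{(T)}-x^*\|^2\le2\Phi_T/\mu$. Therefore
\[
\|x^{(T)}-x^*\|_{L^2}\le\sqrt{2K}\,e^{-\theta T/4}\|x^{(0)}-x^*\|+\frac{16\cdot2^\ell h}{\theta}.
\]
Here $\sqrt{2K}\le2^\ell$ and $e^{-\theta T/4}\le e^{-17\ell/4}\le2^{-6\ell}$. The last term is at most $16\cdot2^{-\ell}\omega\le\omega$. This proves \eqref{e15}.

Each iteration uses at most $s_{j+1}+p+1\le3s_{j+1}$ values, and $T\le18\ell/\theta$. The total is at most $1782\,\ell\sqrt\kappa\,d\,s_{j+1}/\sqrt{s_jp}$. Substituting $p=\min\{d,s_{j+1}\}$ gives \eqref{e16}.
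\end{proof}

We can now prove the main result.

\begin{theorem}\label{t2}
There is an absolute constant $C$ with the following property. Let $f\in C^2(\R^n)$ satisfy \eqref{e2} with known $k,\mu,L,\Lambda$. Let $\ell=\lceil\log_2(nK)\rceil$ and $s_0=4k+12\ell$. For every integer $J\ge1$, every $\varepsilon\in(0,1)$, every $\zeta>0$ and every $x^{(0)}$, repeated application of the NGSO method at a suitable level not exceeding $J$ returns $\hat x$ with
\[
\E\,\delta(\hat x)\le\varepsilon\,\delta(x^{(0)})+\zeta .
\]
The number of exact function values used is at most
\begin{equation}\label{e17}
C\sqrt\kappa\,\Big(\ell\,n\,s_0^{2^{-J}}+(C\ell)^{J+1}s_0^{3/2}\sqrt n\Big)\log_2\frac{nK}\varepsilon ,
\end{equation}
independently of $\zeta$.
\end{theorem}

\begin{proof}
We first show that level $j$ is a solver of cost $s_{j+1}$ for $\F_{s_j}(2)$ whenever $s_j\le n$. For $j=0$ this follows from Lemma \ref{l2}, since $28\ell s_0^2\le P^2s_0^2=s_1$. Suppose that it holds for $j$ and that $s_{j+1}\le n$. As $q_j\ge16$, Lemma \ref{l3} applies with $d=s_{j+1}$ and $\kappa=2$. Both terms in the maximum in \eqref{e16} then equal $s_{j+1}\sqrt{q_j}$. Now $1782\sqrt2\,\ell\le P$, and $P\sqrt{q_j}\le q_{j+1}$ because $\lceil a\rceil\le\lceil\sqrt a\,\rceil^2$. So the cost is at most $q_{j+1}s_{j+1}=s_{j+2}$, which completes the induction.

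Next, $q_i\le2P^2s_0^{2^{-i}}$ and $\sum_{i<j}2^{-i}=2-2^{1-j}$. It follows that
\begin{equation}\label{e18}
q_j^2s_j=q_j^2\,s_0\prod_{i<j}q_i\le(2P^2)^{j+2}s_0^3 .
\end{equation}
We claim that some level not exceeding $J$ is a solver for $\F_n(\kappa)$ of cost
\begin{equation}\label{e19}
P\sqrt\kappa\,\Big(\sqrt2\,P\,n\,s_0^{2^{-J}}+4(\sqrt2\,P)^{J+1}s_0^{3/2}\sqrt n\Big).
\end{equation}
If $n<16s_0$, use level $0$, whose cost is $28\ell n^2\le Ps_0^{3/2}\sqrt n$. Otherwise let $j$ be the largest index in $\{0,\dots,J-1\}$ with $16s_j\le n$, and use level $j+1$. By Lemma \ref{l3}, its cost is at most $P\sqrt\kappa\max\{n\sqrt{q_j},\,q_j\sqrt{s_jn}\}$. By \eqref{e18},
\[
q_j\sqrt{s_jn}\le(\sqrt2\,P)^{J+1}s_0^{3/2}\sqrt n .
\]
If $j=J-1$, then $n\sqrt{q_j}\le\sqrt2\,Pns_0^{2^{-J}}$. If $j<J-1$, then $n<16q_js_j$, and so $n\sqrt{q_j}\le4q_j\sqrt{s_jn}$. This proves the claim.

Run this solver $N=\lceil\log_2(2K/\varepsilon)/(10\ell)\rceil$ times, starting each run from the previous output. By \eqref{e15},
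\[
\|\hat x-x^*\|_{L^2}\le2^{-5\ell N}\|x^{(0)}-x^*\|+2\omega .
\]
By \eqref{e6},
\[
\E\,\delta(\hat x)\le2K\,2^{-10\ell N}\delta(x^{(0)})+4\Lambda\omega^2\le\varepsilon\,\delta(x^{(0)})+4\Lambda\omega^2 .
\]
Choose $\omega$ with $4\Lambda\omega^2=\zeta$. Since $NP=O(\log_2(nK/\varepsilon))$, multiplying \eqref{e19} by $N$ gives \eqref{e17}.
\end{proof}

\begin{corollary}\label{c1}
In Theorem \ref{t2}, suppose that $K\le n^c$ for a fixed $c$. Then
\[
O\Big(\big(n\log n+k^{3/2}n^{1/2+o(1)}\big)\sqrt\kappa\,\log\frac n\varepsilon\Big)
\]
function values suffice. If also $k\le n^{1/3-\beta}$ for a fixed $\beta>0$, then $O(n\sqrt\kappa\log n\log(n/\varepsilon))$ values suffice, with a constant that depends only on $c$ and $\beta$.
\end{corollary}

\begin{proof}
Take $J=\lceil\log_2\log_2s_0\rceil$, so that $s_0^{2^{-J}}\le2$. We have $\ell=O(\log n)$ and $s_0=O(k+\log n)$. Hence $(C\ell)^{J+1}=\exp(O((\log\log n)^2))=n^{o(1)}$, and both statements follow from \eqref{e17}.
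\end{proof}

\begin{remark}
A small number of levels already gives a large part of the gain. For fixed $J$, and apart from logarithmic factors, \eqref{e17} is $\big(nk^{2^{-J}}+k^{3/2}\sqrt n\big)\sqrt\kappa$ when $k\ge1$. The factor $k$ of a block method with a cutting-plane inner solver becomes $k^{1/2}$ with one level and $k^{1/4}$ with two, provided the first term dominates.
\end{remark}

\begin{remark}
A $k$-dimensional subspace of $\R^n$ has $k(n-k)$ parameters. Take $\kappa$ and $\varepsilon$ fixed, $K$ polynomial in $n$, and $k$ about $n^{1/4}$. The whole minimization then reads $O(n\log^2n)$ numbers, far fewer than the number of parameters of the stiff subspace at a single point.
\end{remark}

\section{Examples and a Lower Bound}
\subsection{Functions with Fixed and with Moving Stiff Directions}
\begin{example}
Let $f(x)=\frac12\|Ax-b\|^2$, where $A$ has full column rank and singular values $\sigma_1\ge\dots\ge\sigma_n$. Then $\sqrt\kappa=\sigma_{k+1}/\sigma_n$, and a function value is one residual norm. The matrices with entries in $[c,1]$ tested in \cite{WLBL} have the form $A=\alpha\mathbf 1\mathbf 1^T+W$, where the entries of $W$ have mean zero. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and suppose that $\Pi W$ has full column rank. Then $\sigma_2(A)\le\sigma_1(W)$ and $\sigma_n(A)\ge\sigma_n(\Pi W)$. So for $k=1$, $\kappa$ has a bound that does not depend on $\alpha$ or on the scale of $W$.
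\end{example}

\begin{example}\label{ex2}
Let $f_0,\dots,f_k$ be convex $C^2$ functions with $\nabla^2f_i\preceq MI$ and $\|\nabla f_i\|\le\Gamma$, such as the logistic losses of $k+1$ groups of data. For $\tau>0$, put
\[
f(x)=\frac\mu2\|x\|^2+\tau\ln\sum_{i=0}^ke^{f_i(x)/\tau}.
\]
Let $w_i$ be the probabilities proportional to $e^{f_i(x)/\tau}$. The Hessian of $f$ is $\mu I+\sum_iw_i\nabla^2f_i$ plus $1/\tau$ times the covariance matrix of the vectors $\nabla f_i$ under these weights. The covariance matrix has rank at most $k$. Thus \eqref{e2} holds with $L=\mu+M$ and $\Lambda=L+\Gamma^2/\tau$, and $\tau$ enters \eqref{e17} only through logarithms.

The stiff direction can be any direction. Take $k=1$, $f_0=2$ and $f_1=\sqrt{1+\|x\|^2}$. At every point of the sphere $\|x\|^2=3$, the radial second derivative of $f$ is at least $3/(16\tau)$. A fixed matrix that bounds the Hessian everywhere therefore has all $n$ of its eigenvalues at least $3/(16\tau)$, although $L=\mu+1$.
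\end{example}

\subsection{The Nonsmooth Limit}
Since \eqref{e17} depends so weakly on $\Lambda$, one might expect the same cost at $\tau=0$ in Example \ref{ex2}. This is false. Consider
\begin{equation}\label{e20}
f(x)=\frac12\|x\|^2+\max_{1\le i\le k}\langle a_i,x\rangle,\qquad a_1,\dots,a_k\in\R^n .
\end{equation}
It is a uniform limit of functions that satisfy \eqref{e2} with $\mu=L=1$.

\begin{theorem}\label{t3}
There is an absolute constant $C$ with the following property. Let $k\ge2$ and $n\ge Ck\ln k$. For every randomized algorithm that uses at most $nk/(80\ln k)$ exact function values, there is a function \eqref{e20} on which its output satisfies
\[
\E\,\delta(\hat x)>10^{-4}\delta(0)+10^{-4}.
\]
\end{theorem}

\begin{proof}
Let the $a_i$ be independent standard Gaussian vectors, and put $\bar a=\frac1k\sum_ia_i$. Fix the internal randomness of the algorithm. We may suppose that it makes exactly $T\le nk/(80\ln k)$ queries $x_1,\dots,x_T$. With each answer, we also reveal the least index $i_t$ that attains the maximum.

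Fix a sequence $\iota\in\{1,\dots,k\}^T$, and let $T_i$ be the number of times that $i$ occurs in it. Consider the auxiliary run in which query $t$ is answered with the index $\iota_t$, and with $m_t=\langle a_{\iota_t},x_t\rangle$ in place of the maximum. Each answer is a linear measurement of a single $a_i$, determined by the earlier answers. By induction on $t$, the $a_i$ are independent given these answers, and $a_i$ is a standard Gaussian vector on an affine subspace of dimension at least $n-T_i$.

The true index sequence equals $\iota$ if and only if, in this run, $\langle a_i,x_t\rangle\le m_t$ for all $i$ and $t$, with strict inequality when $i<\iota_t$. Given the answers, this is an intersection of $k$ events, the $i$th of which involves only $a_i$. Let $\pi_i$ be its conditional probability. It follows that the $a_i$ are still independent given the true transcript, and that each is the above Gaussian vector conditioned on an event of probability $\pi_i$.

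For each $\iota$, the probability that the true sequence is $\iota$ and $\prod_i\pi_i<k^{-T}/2$ is at most $k^{-T}/2$. Sum over $\iota$. With probability at least $1/2$, the true transcript satisfies
\[
\sum_i\ln(1/\pi_i)\le T\ln k+\ln2\le nk/40 .
\]
For such a transcript, at most $k/4$ indices have $\pi_i<e^{-n/10}$, and at most $2T/n\le k/4$ indices have $T_i>n/2$. Let $i$ be any other index. If $Z$ is standard Gaussian in dimension $d\ge n/2$ and $c$ is any point, then
\[
\Prob\big(\|Z-c\|^2\le n/100\big)\le e^{n/10}\,\E e^{-10\|Z-c\|^2}\le e^{n/10}\,21^{-d/2}\le e^{-n/2}.
\]
After conditioning, this probability is at most $e^{-2n/5}\le1/2$. So the conditional covariance matrix of $a_i$ has trace at least $n/200$. There are at least $k/2$ such indices. By independence, the conditional covariance matrix of $\bar a$ has trace at least $n/(400k)$. The output is a function of the transcript, and hence
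\[
\E\|\hat x+\bar a\|^2\ge\frac n{800k}.
\]

A maximum is at least an average, so $f(x)\ge\frac12\|x+\bar a\|^2-\frac12\|\bar a\|^2$ for all $x$. Also
\[
f(x^*)\le f(-\bar a)=-\frac12\|\bar a\|^2+\max_i\langle\bar a-a_i,\bar a\rangle .
\]
Given $\bar a$, each $\langle\bar a-a_i,\bar a\rangle$ is a centered Gaussian variable with variance at most $\|\bar a\|^2$. The last maximum therefore has mean at most $\sqrt{2\ln k}\;\E\|\bar a\|\le\sqrt{2n\ln k/k}$. If $C$ is large enough, we obtain
\[
\E\,\delta(\hat x)\ge\frac n{1600k}-\sqrt{\frac{2n\ln k}k}\ge\frac n{3200k},\qquad \E\,\delta(0)\le\frac12\E\|\bar a\|^2=\frac n{2k}.
\]
As $n\ge k$, the mean of $\delta(\hat x)-10^{-4}\delta(0)-10^{-4}$ is at least $10^{-4}$. This remains true after averaging over the internal randomness. Some choice of $a_1,\dots,a_k$ therefore has the stated property.
\end{proof}

\begin{remark}
Suppose that $k\le n^{1/3-\beta}$ and that all $\|a_i\|\le n$, which holds with overwhelming probability in the proof above. Smooth the maximum in \eqref{e20} as in Example \ref{ex2}, with $\tau=n^{-10}$. The function changes by at most $n^{-10}\ln k$, yet by Corollary \ref{c1} a fixed accuracy now needs only $O(n\log^2n)$ of its values. Near a tie, one slope of the smoothed function combines all the tied pieces, while a value of the exact maximum measures only one of them.
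\end{remark}

\section{Conclusion}
One minimization over a random subspace turns every partial derivative into an oblique slope, so its cost can be shared among many coordinates. Nesting this step gives the NGSO method. For the class \eqref{e2}, with $\Lambda/\mu$ polynomial in $n$ and $k\le n^{1/3-\beta}$, it uses $n\sqrt{L/\mu}$ exact function values up to logarithmic factors, however the stiff directions move. No such bound holds for an exact maximum of $k$ smooth functions.

The results concern the number of function values. The constants are large, and we make no claim about arithmetic cost or practical speed. We do not know whether the term $k^{3/2}\sqrt n$ in Corollary \ref{c1}, and with it the exponent $1/3$, can be improved.

\end{document}
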